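\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Next}{\bigcirc}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Sig}{\Sigma_2^p}
\newcommand{\PS}{\mathrm{PSPACE}}
\newcommand{\ES}{\mathrm{EXPSPACE}}
\newcommand{\poly}{/\mathrm{poly}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Fin}{\mathit{Fin}}
\newcommand{\Good}{\mathit{Good}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\fine}{\mathit{fine}}
\newcommand{\err}{\mathit{err}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{From Ground Temporal Programs Back to Variables:\\
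Lifting, Compilability and the Power of Disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which sets of infinite traces can be described by a temporal logic program with variables under \emph{Temporal Equilibrium Logic}. The program is fixed, its input is a finite database, auxiliary predicates are allowed, and time may not be slowed down. We first prove a converse of grounding. A family of polynomial-size ground splittable programs that is computable in polynomial space, and whose visible behaviour does not depend on the names of constants, is equivalent to a single safe splittable program. When violations of that behaviour can be recognised by a polynomial-space automaton, the family need not be computable at all. We then show that, among transition systems of polynomial diameter, splittable programs define exactly those in $\PS$ whose transition relation is \emph{compilable} to $\Sig$, or to $\NP$ in the case of normal programs. In particular, the classes of finite structures that can be imposed as state constraints are exactly those in $\PS\cap\NP\poly$ for normal splittable programs, those in $\PS\cap\Sig\poly$ for disjunctive ones, and those in $\ES$ for unrestricted theories. Finally, disjunction can be eliminated from all safe splittable programs if and only if $\coNP\subseteq\NP\poly$. The same inclusion is equivalent to the existence of polynomial-size translations of ground splittable programs into linear-time temporal logic with auxiliary atoms.
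\end{abstract}

\section{Introduction}

In Answer Set Programming (ASP), a dynamic domain is usually described by one program with variables, and each instance of the domain by a finite set of facts. \emph{Temporal Equilibrium Logic} (TEL) gives such descriptions a meaning over infinite time, by selecting \emph{temporal stable models} among the models of Linear-time Temporal Logic (LTL); see~\cite{survey}. For \emph{splittable} programs, whose rules never derive an earlier atom from a later one, these models can be computed by a reduction to LTL~\cite{ACPV11}. Aguado, Cabalar, Di\'eguez, P\'erez and Vidal~\cite{source} introduced variables in this setting. They proved that safe splittable programs are domain independent, so that each instance can be replaced by a ground program of polynomial size. They also observed that the fragment covers most temporal scenarios found in ASP. This raises the question of exactly which dynamic domains it covers.

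Without time, the answer is classical: normal programs with variables capture $\NP$~\cite{Schlipf} and disjunctive ones capture $\Sig$~\cite{EGM}. With time, the results we are aware of are of two kinds. Some concern decision problems, like the $\PS$ data complexity of temporal deductive databases~\cite{CI} and the $\ES$-completeness of TEL satisfiability~\cite{CD,BP15}. Others compare TEL with LTL and $\omega$-regular languages over a fixed alphabet~\cite{BP16}. Neither kind answers the question. A description of a domain must work for all instances, and must produce the intended traces step by step, without pausing to compute.

In this paper we give exact answers for finite databases and infinite traces, allowing auxiliary predicates. First, we prove a \emph{lifting theorem}, which turns polynomial-size ground programs back into one program with variables. It suffices that the ground programs are computable in polynomial space, or that violations of the intended behaviour are recognisable in polynomial space. Second, we characterise the definable transition systems. When the diameter is polynomial, splittable programs capture, within $\PS$, the \emph{compilability} classes of Cadoli, Donini, Liberatore and Schaerf~\cite{CDLS} over $\NP$ and $\Sig$. A single propositional non-splittable rule raises the power to all of $\ES$. Third, we show that eliminating disjunction, and reducing splittable programs to LTL in polynomial size, are each \emph{equivalent} to $\coNP\subseteq\NP\poly$.

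Non-uniform complexity has been used before to prove size lower bounds for propositional formalisms, for instance for planning languages~\cite{Nebel} and for loop formulas without auxiliary atoms~\cite{LR}. Logical characterisations of non-uniform classes normally rely on arbitrary built-in relations~\cite{Imm}. Here there is one finite program and no such relations, and the non-uniform classes arise from infinite time. The proofs adapt several known techniques: guessing and checking advice~\cite{KL}, the covering argument of Fortnow and Santhanam~\cite{FS} in its nondeterministic form (see~\cite{DvM}), saturation~\cite{EG}, and the use of minimality to check exponential-space computations~\cite{BP15}.

\section{A motivating example}\label{sec:ex}

We use three variations on the road map scenario of~\cite{source}. Consider the game in which two players alternately move a token along a two-way road not used before, and whoever cannot move loses. Call a city \emph{winning} if the first player can force a win from it. Deciding this is $\PS$-complete~\cite{FSU}.

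\begin{example}\label{ex:roads}
The database contains a map with two-way roads, a capital, and the initial positions of some cars.
\begin{enumerate}
\item[(a)] At each step, every car stays or drives to a neighbouring city. Cars must always be in winning cities.
\item[(b)] At each step, any set of roads may be open, provided that the open roads contain no Hamiltonian cycle.
\item[(c)] At each step, any set of roads may be open, provided that the capital is winning for the game played on the open roads.
\end{enumerate}
\end{example}

Recognising the legal states of (a) is $\PS$-complete, which looks far beyond what a normal program can test in one step. Still, a normal program describes (a). In the notation of~\cite{source}, where \texttt{o} means ``next'' and \texttt{::-} marks a rule that always holds, we add the following to the rules for driving:
\begin{verbatim}
   win(A)  :- city(A), not lose(A).      o win(A)  ::- win(A).
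   lose(A) :- city(A), not win(A).       o lose(A) ::- lose(A).
   ::- at(X,A), lose(A).                 ::- reject.
\end{verbatim}
Further rules simulate, one step per transition, a polynomial-space machine that checks the initial guess and derives \texttt{reject} if it was wrong. The cars start moving at once. A wrong guess may survive for exponentially many steps, but it produces no infinite model.

Recognising the legal states of (b) is only a $\coNP$ problem. Here, however, a new instance arrives at every step, and the program has only polynomially many atoms with which to remember pending checks. We will see that (b) is described by a disjunctive splittable program, but by no normal one unless $\coNP\subseteq\NP\poly$. Similarly, (c) is described by no splittable program unless $\PS\subseteq\Sig\poly$, although one non-splittable rule suffices.

\section{Temporal Programs and Specifications}

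We use function-free first-order formulas with equality and the operators $\Next$ (next), $\Box$ (always) and $\Diamond$ (eventually). The formula $\neg\varphi$ stands for $\varphi\to\bot$, and a \emph{theory} is a finite set of sentences. Fix a universe of constants, each denoting itself. An interpretation is a pair $\langle\bH,\bT\rangle$ of infinite sequences of sets of ground atoms with $H_i\subseteq T_i$ for all $i$. An atom holds at situation $i$ if it belongs to $H_i$. An implication holds at $i$ if, in each of $\langle\bH,\bT\rangle$ and $\langle\bT,\bT\rangle$, its antecedent fails or its consequent holds at $i$. The other connectives, quantifiers and temporal operators have their usual LTL clauses. The sequence $\bT$ is a \emph{temporal stable model} of a theory if $\langle\bT,\bT\rangle$ satisfies it at situation $0$ and no $\langle\bH,\bT\rangle$ with $\bH\ne\bT$ does.

A \emph{splittable temporal logic program}, or \emph{STL-program}~\cite{source}, is a finite set of universally closed rules of the forms
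\begin{gather}
B\wedge N\to H, \label{r1}\\
B\wedge\Next B'\wedge N\wedge\Next N'\to\Next H', \label{r2}\\
\Box(B\wedge\Next B'\wedge N\wedge\Next N'\to\Next H'). \label{r3}
\end{gather}
Here $B,B'$ are conjunctions of atoms, $N,N'$ are conjunctions of negated atoms, and $H,H'$ are possibly empty disjunctions of atoms. Bodies may also contain equalities and inequalities. The expression $\Box(B\wedge N\to H)$ abbreviates one rule of form~\eqref{r1} and one of form~\eqref{r3}. A program is \emph{normal} if every head has at most one atom, and \emph{safe} if every variable of a rule occurs in a non-equality atom of $B$ or $B'$.

Fix disjoint finite sets $\sigma$ of \emph{database predicates}, of positive arity, and $\nu$ of \emph{visible predicates}. All other predicates are auxiliary. A \emph{database} $D$ is a non-empty finite set of ground $\sigma$-atoms, $\dom(D)$ is its set of constants, and $n=|\dom(D)|$. A \emph{state} over $D$ is a set of ground $\nu$-atoms over $\dom(D)$, and a \emph{trace} is an infinite sequence of states.

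\begin{definition}
A \emph{specification} $L$ assigns to each database $D$ a set $L(D)$ of traces over $D$, in a way that commutes with renaming of constants. A constant-free theory $\Gamma$ \emph{defines} $L$ if, for every $D$, the set $L(D)$ consists of the visible parts of the temporal stable models of $\Gamma\cup D$ with universe $\dom(D)$. Two theories are \emph{equivalent} if they define the same specification.
\end{definition}

For safe STL-programs, taking a larger universe makes no difference~\cite{source}. In statements about algorithms we assume $\dom(D)=\{1,\dots,n\}$, so that databases and states are bit strings of length polynomial in $n$. All polynomial bounds refer to $n$ unless stated otherwise.

We will use succinctly presented B\"uchi automata. To avoid a clash with the states just defined, we speak of the \emph{nodes} of an automaton.

\begin{definition}
Let $\mathcal C$ be a complexity class. A \emph{$\mathcal C$-automaton} consists of a polynomial $s\ge1$ and predicates $\Step\in\mathcal C$ and $\Fin\in\PT$. On a database $D$, its nodes are the strings in $\{0,1\}^{s(n)}$. A \emph{run} on $v_0v_1\cdots$ is a sequence of nodes $q_0q_1\cdots$ such that $q_0=0^{s(n)}$ and $\Step(D,q_i,v_i,q_{i+1})$ holds for all $i$. It is \emph{accepting} if $\Fin(D,q_i)$ holds infinitely often. The automaton is \emph{looping} if $\Fin$ always holds. The letters $v_i$ are strings of a fixed polynomial length and, by default, states.
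\end{definition}

\section{Lifting Ground Programs}

Grounding turns a fixed theory into a polynomial-size propositional theory for each database. We now ask when this process can be reversed.

\begin{definition}
A \emph{ground representation} of a specification $L$ is a family of propositional theories $G_D$ of polynomial size such that $L(D)$ consists of the visible parts of the temporal stable models of $G_D$. It is \emph{splittable} if every $G_D$ is an STL-program, and \emph{normal} if every $G_D$ is a normal STL-program.
\end{definition}

The theories $G_D$ may use any auxiliary atoms and need not resemble each other. Some effectiveness condition is therefore necessary, since $G_D$ could be inconsistent for an undecidable set of databases. It turns out that the condition can be placed on the specification alone.

\begin{definition}
A specification $L$ is \emph{checkable} if some $\PS$-automaton accepts, on every $D$, exactly the traces that are not in $L(D)$.
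\end{definition}

For instance, the traces satisfying a first-order LTL sentence over $\sigma\cup\nu$, with the database held fixed, form a checkable specification. So do the traces on which a given polynomial-space monitor never raises an alarm. Let $\rho$ be the propositional rule
\[
\Diamond\Box\,\fine\to\ok .
\]

\begin{theorem}[Lifting]\label{th:lift}
Let $L$ be a specification.
\begin{enumerate}
\item[(a)] $L$ is defined by a safe STL-program iff it has a splittable ground representation computable in polynomial space. Likewise, $L$ is defined by a safe normal STL-program iff it has a normal ground representation computable in polynomial space.
\item[(b)] $L$ is defined by some theory iff it has a ground representation computable in exponential space. In that case, $L$ is defined by $\Pi\cup\{\rho\}$ for a safe STL-program $\Pi$.
\item[(c)] If $L$ is checkable, then (a) and (b) remain true when the computability requirements are deleted.
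\end{enumerate}
\end{theorem}

By (c), for checkable specifications, a single program with variables can do everything that can be done by designing a separate polynomial-size ground program for each instance. The lifted program guesses a ground program at situation $0$ and starts executing it. Meanwhile it verifies that the guessed program has no trace outside the specification.

Part (b) also provides a normal form. Over the constants of a finite database, arbitrary nestings of quantifiers, implications and temporal operators reduce to safe splittable rules and the one rule $\rho$.

\section{Definable Transition Systems}

For a specification $L$, let $I(D)$ be the set of first states of traces in $L(D)$, and let $E(D)$ be the set of pairs of consecutive states in these traces. We regard $I$ and $E$ as decision problems in which $D$ is part of the input.

\begin{definition}
$L$ is a \emph{transition system} if $L(D)$ contains every trace $v_0v_1\cdots$ with $v_0\in I(D)$ and $(v_i,v_{i+1})\in E(D)$ for all $i$. It has \emph{polynomial diameter} if, for some polynomial $d$, every state occurring in $L(D)$ can be reached from every other such state by at most $d(n)$ transitions of $E(D)$.
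\end{definition}

The three scenarios of Example~\ref{ex:roads} are transition systems of polynomial diameter, with the car positions or the open roads as visible predicates. The next notion comes from~\cite{CDLS}. We take the database as the fixed part of the problem and the transition as its varying part.

\begin{definition}
$E$ is \emph{compilable to} $\mathcal C$ if there are a problem $F\in\mathcal C$ and a function $f$, with $|f(D)|$ polynomially bounded, such that $(v,v')\in E(D)$ iff $(f(D),v,v')\in F$. No bound is placed on the cost of computing $f$.
\end{definition}

\begin{theorem}[Expressive power]\label{th:capture}
Let $L$ be a transition system.
\begin{enumerate}
\item[(a)] $L$ is defined by a safe STL-program iff $I,E\in\PS$ and $L$ has a splittable ground representation. The same holds for safe normal STL-programs and normal ground representations.
\item[(b)] Suppose that $L$ has polynomial diameter. Then $L$ is defined by a safe STL-program iff $I,E\in\PS$ and $E$ is compilable to $\Sig$. It is defined by a safe normal STL-program iff $I,E\in\PS$ and $E$ is compilable to $\NP$.
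\item[(c)] $L$ is defined by some theory iff $I,E\in\ES$. In that case, a safe STL-program together with $\rho$ suffices.
\end{enumerate}
\end{theorem}

Part (b) shows that, for polynomial diameter, the technique of Section~\ref{sec:ex} is complete. However a program postpones or combines its checks, they can be replaced by one initial guess, verified in the background, and one $\NP$ or $\Sig$ test per transition.

An important special case is that of state constraints. Let $\sigma$ consist of one unary predicate, so that a database is just a set of objects. Let $K$ be an isomorphism-closed class of non-empty finite $\nu$-structures. A theory \emph{imposes} $K$ if it defines the specification whose traces are all the sequences of states that belong to $K$, viewed as structures with universe $\dom(D)$.

\begin{corollary}\label{cor:state}
The class $K$ can be imposed
\begin{itemize}
\item by a safe normal STL-program iff $K\in\PS\cap\NP\poly$;
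\item by a safe STL-program iff $K\in\PS\cap\Sig\poly$;
\item by an arbitrary theory iff $K\in\ES$.
\end{itemize}
\end{corollary}

Since $\PS\ne\ES$, splittability is a proper restriction even for state constraints, and no auxiliary predicates compensate for it. This separation needs no complexity assumption.

Let us return to Example~\ref{ex:roads}. In (a), we compile a database by adding its list of winning cities. In (b) we have $E\in\coNP$, so a disjunctive program exists. If a normal one existed, compiling the complete map on $n$ cities would put non-Hamiltonicity in $\NP\poly$. In the same way, a splittable program for (c) would put a $\PS$-complete problem in $\Sig\poly$, whereas Theorem~\ref{th:capture}(c) provides a program with $\rho$.

The diameter hypothesis cannot simply be omitted. Take a $\PS$-complete class $K$ and the system that starts in any state from $K$ and never changes. A normal program defines it, because only one check is needed (Lemmas~\ref{lem:prog} and~\ref{lem:defer} in the appendix). Yet its relation $E$ is compilable to $\Sig$ only if $\PS\subseteq\Sig\poly$.

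\section{Disjunction and the Reduction to LTL}

The reduction to LTL in~\cite{ACPV11} uses loop formulas, and there may be exponentially many of them. Satisfiability is in $\PS$ both for LTL and for ground STL-programs, so complexity alone gives no reason why auxiliary atoms should not avoid this growth. One may also hope for a first-order reduction that needs no grounding.

Say that a constant-free first-order LTL sentence \emph{classically defines} $L$ if $L(D)$ consists of the visible parts of its LTL models with universe $\dom(D)$ whose $\sigma$-atoms at situation $0$ are exactly those in $D$. Auxiliary predicates are again allowed. Call $L$ \emph{closed} if a trace belongs to $L(D)$ whenever each of its finite prefixes extends to a trace in $L(D)$.

\begin{proposition}\label{prop:ltl}
Every specification defined by a safe STL-program is closed. A specification is defined by a safe normal STL-program iff it is closed and classically defined by a first-order LTL sentence.
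\end{proposition}

\begin{theorem}\label{th:disj}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] For all $\sigma$ and $\nu$, every constant-free safe STL-program is equivalent to a safe normal STL-program.
\item[(ii)] Every specification defined by a safe STL-program is classically defined by a first-order LTL sentence.
\item[(iii)] There is a polynomial $p$ such that every ground STL-program $G$ has an LTL formula of size at most $p(|G|)$ whose models, restricted to the atoms of $G$, are the temporal stable models of $G$.
\item[(iv)] $\coNP\subseteq\NP\poly$.
\end{enumerate}
\end{theorem}

Thus all four fail unless the polynomial hierarchy collapses to its third level~\cite{Yap}. For non-temporal programs, the capturing results~\cite{Schlipf,EGM} make the analogue of (i) equivalent to $\NP=\coNP$. Infinite time replaces this condition by its non-uniform version, although (i) only speaks about single finite programs.

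\section{Conclusions}

We have proved a converse of grounding for temporal logic programs over finite databases, and used it to characterise the transition systems they define. For polynomial diameter, a splittable program exists exactly when the system is in $\PS$ and its transition relation is compilable to $\Sig$, or to $\NP$ if the program is to be normal. One non-splittable rule removes the compilability requirement and raises the space bound by an exponential.

These are results about expressiveness, and the encodings are not meant to be efficient. They rely on discarding a wrong guess after exponentially many steps, so they do not carry over to finite traces. We leave open whether checkability, in the splittable case of Theorem~\ref{th:lift}(c), can be replaced by the necessary condition that $L$ itself is accepted by a $\PS$-automaton. Theorem~\ref{th:capture}(a) shows that it can for transition systems.

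\section*{Appendix. Proofs}

We use the following known results.
\begin{enumerate}
\item[(K1)] \cite{ACPV11,LT} A sequence $\bT$ is a temporal stable model of a ground STL-program iff $T_0$ is a stable model of its rules of form~\eqref{r1} and every $T_{i+1}$ is a stable model of the following non-temporal program. It contains $B'\wedge N'\to H'$ for each rule of form~\eqref{r3}, and also of form~\eqref{r2} when $i=0$, such that $B\wedge N$ is true in $T_i$.
\item[(K2)] Every isomorphism-closed class of finite structures in $\NP$ is defined by an existential second-order sentence~\cite{Fagin}. It is also the class of inputs on which some non-temporal normal program has a stable model~\cite{Schlipf}. The latter holds for $\Sig$ and disjunctive programs as well~\cite{EGM}. Input predicates do not occur in the heads of these programs.
\item[(K3)] \cite{Pap,DEGV} On structures given with a successor relation, its first and last elements, and the complements of all input relations, every polynomial-time property is expressed by derivability of a goal atom in a negation-free Datalog program.
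\item[(K4)] The models of an LTL formula $\varphi$ are accepted by a B\"uchi automaton with nodes of $O(|\varphi|)$ bits, whose transitions and final nodes are recognisable in polynomial time given $\varphi$~\cite{VW}. Inclusion between explicitly given B\"uchi automata is decidable in polynomial space~\cite{SVW}.
\end{enumerate}

As nodes of automata we use any objects with codes of polynomial length. An automaton \emph{with advice} receives, besides $D$, a string $\alpha$ of a fixed polynomial length; shorter strings are padded. An $\NP$-automaton can be turned into a $\PT$-automaton by storing the witness for each transition in its target node. A finite union of $\PT$-automata is a $\PT$-automaton. A node is \emph{live} if an accepting infinite path starts from it. For $\PS$-automata, reachability, liveness and non-emptiness of an intersection are in $\PS$: guess a path or a lasso node by node and apply Savitch's theorem.

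\begin{lemma}\label{lem:ground}
Let the advice $\alpha$ encode a ground theory over the visible atoms and auxiliary atoms $a_1,\dots,a_{r(n)}$, where $r$ is a polynomial.
\begin{enumerate}
\item[(i)] Some looping $\coNP$-automaton with advice accepts exactly the visible parts of the temporal stable models of $\alpha$ whenever $\alpha$ is an STL-program. For normal STL-programs, a looping $\PT$-automaton suffices.
\item[(ii)] Some $\PT$-automaton $\mathcal N$ with advice, whose letters are sets of visible and auxiliary atoms, accepts exactly the sequences that are not temporal stable models of $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) After reading $v_0\cdots v_i$, the node stores a set of atoms $T_i$ and whether $i=0$. A transition checks that the new set has the letter just read as its visible part and satisfies the condition in (K1). Checking a stable model is in $\coNP$, and in $\PT$ for normal programs.

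(ii) We use the standard encoding of here-and-there (see~\cite{CD}). Take a copy $a'$ of each atom $a$. Let priming commute with $\bot$, $\wedge$, $\vee$ and the temporal operators, and put $(\varphi\to\psi)'=(\varphi'\to\psi')\wedge(\varphi\to\psi)$. The size of $\varphi'$ is at most quadratic. By induction, $\langle\bH,\bT\rangle$ satisfies $\varphi$ iff $\varphi'$ holds in LTL when primed atoms are read in $\bH$ and the others in $\bT$. Hence $\bT$ is not a temporal stable model iff it extends to an LTL model of
\[
\neg\alpha\ \vee\ \Big(\alpha'\wedge\Box\bigwedge_a(a'\to a)\wedge\Diamond\bigvee_a(a\wedge\neg a')\Big).
\]
Apply (K4) and let the automaton guess the primed atoms.
\end{proof}

A fixed theory can be grounded over $\dom(D)$ in polynomial time, and this preserves splittability and normality. So, by (i), the specification defined by an STL-program is accepted by a looping $\coNP$-automaton without advice, and by a looping $\PT$-automaton if the program is normal. We call this \emph{the automaton of the program}.

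\begin{lemma}\label{lem:prog}
If a specification $L$ is accepted by a looping $\Sig$-automaton, it is defined by a safe STL-program. If it is accepted by a looping $\NP$-automaton, it is defined by a safe normal STL-program and classically defined by a first-order LTL sentence.
\end{lemma}

\begin{proof}
Pad the nodes to length $cn^k$. A linear order $<$ identifies $\dom(D)$ with $\{1,\dots,n\}$, and identifies a node with $c$ relations $\bar Q=Q_1,\dots,Q_c$ of arity $k$. Consider the structures $(D,<,\bar Q^-,v,\bar Q)$ in which $<$ is a linear order and $\Step(D,\bar Q^-,v,\bar Q)$ holds under this identification. They form an isomorphism-closed class in $\Sig$, respectively $\NP$. Let $P$ be a program for this class as in (K2). We build $\Pi$ from the following rules, adding $\Dom(x)$ to bodies wherever safety requires it.
\begin{enumerate}
\item Rules of form~\eqref{r1} collect the constants of $D$ in $\Dom$ and copy the database relations to fresh predicates. The copies are used in the remaining rules.
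\item The relation $<$ is chosen freely at situation $0$. The visible predicates and $\bar Q$ are chosen freely at every situation. A free choice of $R$ is made by the two rules $\neg\widetilde R(\bar x)\to R(\bar x)$ and $\neg R(\bar x)\to\widetilde R(\bar x)$, with $\widetilde R$ fresh.
\item Rules $\Box(R(\bar x)\to\Next R(\bar x))$ preserve $\Dom$, $<$ and the database copies.
\item A copy of $P$ is included as rules of form~\eqref{r1}, with $\bar Q^-$ replaced by predicates that occur in no head.
\item Another copy of $P$, with fresh internal predicates, is included as rules of form~\eqref{r3}. Atoms of $\bar Q^-$ become atoms of $\bar Q$ without $\Next$, and all other atoms are placed under $\Next$.
\end{enumerate}
Apply (K1), and split each situation~\cite{LT} into its choices and its copy of $P$. A sequence of choices extends to a temporal stable model iff each copy of $P$ has a stable model. This happens iff $<$ is a linear order and the all-zero node, followed by the chosen nodes, is a run on the chosen trace. Since $L$ commutes with renaming, every linear order yields exactly $L(D)$. If $P$ is normal, so is $\Pi$.

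For the last claim, let $\exists\bar S\,\varphi$ define the same class. Obtain $\varphi_0$ from $\varphi$ by replacing the $\bar Q^-$-atoms with $\bot$, and obtain $\varphi_1$ by the substitution in item~5. Take $\varphi_0\wedge\Box\varphi_1$, together with axioms saying that $<$ and the database copies never change and that the copies agree with $\sigma$ at situation $0$.
\end{proof}

\begin{lemma}[Deferred verification]\label{lem:defer}
Let $\mathcal C$ be $\NP$ or $\Sig$. Let $\mathcal A$ be a looping $\mathcal C$-automaton with advice, accepting the set $\mathcal A(D,\alpha)$, and let $\Good\in\PS$. Then some looping $\mathcal C$-automaton without advice accepts
\[
\bigcup\{\mathcal A(D,\alpha)\mid \Good(D,\alpha)\}.
\]
\end{lemma}

\begin{proof}
Let $M$ be a deterministic polynomial-space machine that decides $\Good$ and always halts. Regard an accepting configuration as its own successor, and a rejecting one as having no successor. The new automaton has an initial node and nodes $(\alpha,q,\kappa)$, where $\kappa$ is a configuration of $M$. Its first transition chooses $\alpha$, makes an initial transition of $\mathcal A$, and sets $\kappa$ to the initial configuration of $M$ on $(D,\alpha)$. Every later transition keeps $\alpha$, makes a transition of $\mathcal A$, and replaces $\kappa$ by its successor. These conditions are in $\mathcal C$. The third component can continue forever iff $\Good(D,\alpha)$ holds.
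\end{proof}

The next two lemmas play the corresponding roles for unrestricted theories.

\begin{lemma}[Saturation]\label{lem:sat}
Let $\mathcal B$ be a $\PT$-automaton whose letters are pairs $(v,y)$ of a state and a string of polynomial length. Let $L$ be a specification such that $v_0v_1\cdots\in L(D)$ iff $\mathcal B$ rejects $(v_0,y_0)(v_1,y_1)\cdots$ for some $y_0y_1\cdots$. Then $L$ is defined by $\Pi\cup\{\rho\}$ for a safe STL-program $\Pi$.
\end{lemma}

\begin{proof}
We code strings by relations and ensure safety as in Lemma~\ref{lem:prog}. The theory consists of a bottom part, a top part, and the constraint $\neg\ok\to\bot$.

The bottom part is a normal STL-program. At situation $0$ it chooses a relation $<$, constrains it to be a linear order, and defines $\Dom$, the successor relation, its endpoints, and copies of the database relations and their complements. It preserves all these. At every situation it freely chooses a letter $(v,y)$, represented by relations and their complements.

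In the top part, $Q_j^1$ and $Q_j^0$ hold the positions of the ones and of the zeros of a node. At situation $i$ they are meant to code $q_{i+1}$. The top part contains the disjunctions
\[
\Box\big(Q_j^0(\bar x)\vee Q_j^1(\bar x)\big)\qquad(1\le j\le c).
\]
By (K3), we can add rules without negation or disjunction that behave as follows whenever these predicates code a sequence of nodes $q_1q_2\cdots$. They derive $\err$ at situation $i$ iff $\Step(D,q_i,(v_i,y_i),q_{i+1})$ fails, where $q_0$ is the initial node. They derive $\fine$ at $i$ iff $q_{i+1}$ is not final. These rules are placed in time as in items 4 and~5 of Lemma~\ref{lem:prog}, with a separate Datalog program for the transition from $q_0$. The top part is completed by $\rho$ and
\[
\Box(\err\to\Next\err),\quad \Box(\err\to\fine),\quad \Box(\ok\to\Next\ok),\quad \Box(\ok\to Q_j^b(\bar x))\quad(b=0,1).
\]

Top predicates do not occur in the bottom part, and bottom predicates occur in the top part only in positive bodies. An interpretation $\langle\bH,\bT\rangle$ satisfies a top rule, including $\rho$, iff both $\bH$ and $\bT$ satisfy it classically. The constraint only says that $\ok\in T_0$. It follows that $\bT$ is a temporal stable model iff its bottom atoms form a temporal stable model of the bottom part with $D$, its top atoms form a minimal classical model of the top part given the bottom atoms, and $\ok\in T_0$. Indeed, a witness against minimality of either part, combined with the other part of $\bT$, is a witness against stability of $\bT$. Conversely, if both parts are minimal, any $\bH$ with $\langle\bH,\bT\rangle$ a model must agree with $\bT$ first on the bottom atoms and then on the top atoms.

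Fix the bottom atoms. For a sequence of nodes $\mathbf q=q_1q_2\cdots$, let $M_{\mathbf q}$ be the least interpretation that contains the code of $\mathbf q$ and is closed under the top rules other than the disjunctions. It exists because these rules are monotone. Let $M_*$ be the least closed interpretation containing $\ok$ at situation $0$. It contains every atom $Q_j^b(\bar a)$ at every situation, so $M_{\mathbf q}\subseteq M_*$. Every $M_{\mathbf q}$ is a model of the top part, and every model contains some $M_{\mathbf q}$.

If $q_0\mathbf q$ is an accepting run, then $\err$ is never derived and $\fine$ fails infinitely often. So $\rho$ never applies, and $M_{\mathbf q}$ does not contain $\ok$. Otherwise $\fine$ holds from some situation on, and $M_{\mathbf q}=M_*$. Hence a minimal model containing $\ok$ at situation $0$ exists iff $\mathcal B$ has no accepting run on the chosen letters. As before, every choice of the order yields $L(D)$.
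\end{proof}

\begin{lemma}[Tables]\label{lem:table}
Let $A(D,x)$ be a predicate in $\ES$, where $x\in\{0,1\}^{r(n)}$ and $r$ is a polynomial. There is a $\PT$-automaton $\mathcal T$ that, on each $D$, rejects exactly one sequence $w_D$. Moreover, a letter may carry a \emph{record} $x$, readable from it in polynomial time, and the records occurring in $w_D$ are exactly the $x$ for which $A(D,x)$ fails.
\end{lemma}

\begin{proof}
Take a deterministic one-tape machine that, on input $D$, evaluates $A(D,x)$ for all $x$. It then writes a special symbol $\sharp$ in cell number $x$ for each $x$ that fails, and idles forever. It writes $\sharp$ on no other occasion. It can be made to use only the first $2^{e(n)}$ cells, for a polynomial $e\ge r$.

Write each configuration as $2^{e(n)}$ entries, with the control state included in the scanned cell. Let $w_D$ list all configurations in order, one letter $(j,\gamma)$ per entry, where $j$ is the cell number in binary and $\gamma$ is the entry. Such a letter carries the record $j$ if $\gamma$ contains $\sharp$ and $j<2^{r(n)}$.

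A sequence differs from $w_D$ iff it has one of the following defects:
\begin{itemize}
\item some letter is malformed, or the cell numbers do not count cyclically from $0$;
\item some entry of the first configuration is wrong;
\item the entry for some cell $j$ is not the one determined by cells $j-1,j,j+1$ (those that exist) of the preceding configuration.
\end{itemize}
The automaton guesses a defect, confirms it while storing a constant number of cell numbers and entries, and then moves to an accepting sink.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:lift}]
All the ``only if'' claims follow by grounding. Conversely, let $(G_D)$ be a ground representation of $L$. Rename its auxiliary atoms as in Lemma~\ref{lem:ground}, and choose the advice length large enough to hold $G_D$. We define a predicate $\Good(D,\alpha)$.

For (a) and (b), let it say that $\alpha$ encodes $G_D$. It is in $\PS$ and in $\ES$, respectively.

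For (c), let $\mathcal V$ be a $\PS$-automaton for the complement of $L$. Let $\Good(D,\alpha)$ say that $\alpha$ encodes a theory of the required kind (normal, splittable or arbitrary) and that the visible part of each of its temporal stable models is in $L(D)$. In the normal and splittable cases, the latter condition means that the automaton of Lemma~\ref{lem:ground}(i) and $\mathcal V$ accept no common trace, so $\Good\in\PS$. In the arbitrary case, it means that $\mathcal N$ accepts every sequence whose visible part is accepted by $\mathcal V$. Both automata can be written out in exponential space, so $\Good\in\ES$ by (K4).

In every case $G_D$ is good, and good theories produce only traces in $L(D)$. Thus $L(D)$ is the union of the sets of traces produced by the good theories. In the normal and splittable cases, Lemmas~\ref{lem:ground}(i), \ref{lem:defer} and~\ref{lem:prog} now give the required program.

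In the arbitrary case, apply Lemma~\ref{lem:table} to $\Good$. Let the string $y$ in a letter $(v,y)$ consist of an advice string $\alpha$, a set of auxiliary atoms, and a letter of $\mathcal T$. Let $\mathcal B$ be the union of four $\PT$-automata that respectively test the following conditions:
\begin{itemize}
\item two consecutive letters contain different strings $\alpha$;
\item $\mathcal T$ accepts the sequence of table letters;
\item some letter carries a record equal to its own $\alpha$;
\item $\mathcal N$, taking its advice from the current letter, accepts the sequence of visible and auxiliary atoms.
\end{itemize}
Then $\mathcal B$ rejects a sequence iff $\alpha$ is constant, the table is $w_D$, $\alpha$ is good, and the atoms form a temporal stable model of $\alpha$. Lemma~\ref{lem:sat} completes the proof.
\end{proof}

The next lemma extracts a compilation from an arbitrary automaton. Its counting step is the one used in~\cite{FS}.

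\begin{lemma}[Covering]\label{lem:cover}
Consider a B\"uchi automaton with at most $2^s$ nodes, $s\ge1$, and letters in $\{0,1\}^\ell$. Let $E$ be the set of pairs of consecutive letters in the words it accepts. Suppose that any $s$ pairs from $E$, repetitions allowed, occur together within the first $m$ letters of some accepted word. Then there is a set $Z$ of at most $2\ell+1$ nodes with the following property: a pair belongs to $E$ iff it occurs in the label of a path of length $m$ from the initial node to a node in $Z$.
\end{lemma}

\begin{proof}
For a live node $z$, let $E_z$ be the set of pairs that occur in labels of paths of length $m$ from the initial node to $z$. Every such path extends to an accepting run, so $E_z\subseteq E$.

Let $U\subseteq E$ be non-empty. For each tuple in $U^s$, choose an accepted word that contains all its components within the first $m$ letters. Choose an accepting run on that word, and assign to the tuple the node reached after $m$ letters. This node is live. Some node $z$ is assigned to at least $|U|^s/2^s$ tuples, and all of them lie in $(U\cap E_z)^s$. Therefore
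\[
|U\cap E_z|^s\ \ge\ |U|^s/2^s,\qquad\text{that is,}\qquad |U\cap E_z|\ \ge\ |U|/2 .
\]
Start with $U=E$, and repeatedly add such a node $z$ to $Z$ and remove $E_z$ from $U$. Since $|E|\le2^{2\ell}$, the set $U$ is empty after at most $2\ell+1$ rounds. Then $E=\bigcup_{z\in Z}E_z$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:capture}]
(a) Suppose that a safe STL-program defines $L$, and consider its automaton. We have $v\in I(D)$ iff a transition labelled $v$ leads from the initial node to a live node. We have $(v,v')\in E(D)$ iff a path labelled $vv'$ leads from a reachable node to a live node. So $I,E\in\PS$, and grounding provides the representation.

Conversely, if $I,E\in\PS$ then $L$ is checkable. An automaton remembers the previous letter and moves to an accepting sink when it sees an illegal first state or transition. Apply Theorem~\ref{th:lift}(c).

\smallskip
(b) Let $\mathcal C$ be $\NP$ in the normal case and $\Sig$ otherwise. Suppose that a program defines $L$, and let its automaton have nodes of $s=s(n)$ bits. By (a), $I,E\in\PS$. Let $d=d(n)$ bound the diameter. Given $s$ transitions in $E(D)$, we can start at an initial state and traverse them in turn, using at most $d$ steps to reach each one. Every state occurring in $L(D)$ has a successor, so this finite path extends to a trace. The trace belongs to $L(D)$ because $L$ is a transition system. Thus Lemma~\ref{lem:cover} applies with $m=s(d+1)+1$ and gives a set $Z_D$, which is empty if $L(D)$ is.

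Put $f(D)=(D,Z_D)$, which has polynomial size. To test whether $(v,v')\in E(D)$, guess a path of length $m$ from the initial node to $Z_D$ whose label contains $vv'$, and verify its transitions. The verification is in $\PT$ for a normal program and in $\coNP$ otherwise. Hence $E$ is compilable to $\mathcal C$.

Conversely, suppose that $I,E\in\PS$ and that $f$ and $F\in\mathcal C$ witness compilability. Consider the looping $\mathcal C$-automaton with advice $(\beta,u)$ that checks that the first letter is $u$ and that $(\beta,v,v')\in F$ for all consecutive letters $v,v'$. Call the advice good if $u\in I(D)$ and, for all states $v,v'$,
\[
(\beta,v,v')\in F\quad\text{iff}\quad(v,v')\in E(D).
\]
This is a $\PS$ condition, and $(f(D),u)$ is good for every $u\in I(D)$. So the union over good advice is $L(D)$. Apply Lemmas~\ref{lem:defer} and~\ref{lem:prog}.

\smallskip
(c) Suppose that a theory defines $L$, and give its grounding with $D$ as advice to $\mathcal N$. Then $(v,v')\notin E(D)$ iff $\mathcal N$ accepts every sequence whose visible part contains $vv'$. This is an inclusion between automata of exponential size, so $E\in\ES$ by (K4). The argument for $I$ is the same.

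Conversely, let $A(D,0vv')$ mean $v\in I(D)$, and let $A(D,1vv')$ mean $(v,v')\in E(D)$. Take $\mathcal T$ from Lemma~\ref{lem:table}. On a sequence $(v_0,y_0)(v_1,y_1)\cdots$, let $\mathcal B$ accept if $\mathcal T$ accepts $y_0y_1\cdots$, or if some record in $y_0y_1\cdots$ equals $0v_0v_1$ or equals $1v_iv_{i+1}$ for some $i$. To test the second condition, the automaton guesses the record at its first transition, stores it, and waits until it has seen both occurrences, in either order. So $\mathcal B$ is a $\PT$-automaton. It rejects exactly when $y_0y_1\cdots=w_D$ and $v_0v_1\cdots\in L(D)$. Apply Lemma~\ref{lem:sat}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:state}]
Let $K_n$ be the set of structures in $K$ with universe $\{1,\dots,n\}$. The specification is a transition system of diameter at most one, with $I(D)=K_n$ and $E(D)=K_n\times K_n$. There is only one database for each $n$. Since $\NP$ and $\Sig$ are closed under conjunction, $E$ is compilable to one of these classes $\mathcal C$ iff $K\in\mathcal C\poly$. Apply Theorem~\ref{th:capture}.
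\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:ltl}]
The automaton of an STL-program is looping and has finitely many nodes on each database, so its language is closed by K\"onig's lemma. If the program is normal, Lemma~\ref{lem:prog} gives a first-order LTL sentence.

Conversely, let $L$ be closed and classically defined by a sentence. Ground the sentence, apply (K4), and guess the non-visible atoms. This gives an $\NP$-automaton $\mathcal A$ for $L$. We build a looping $\NP$-automaton that simulates $\mathcal A$ and, as in Lemma~\ref{lem:defer}, advances a polynomial-space machine by one step per transition. The machine tests whether the node of $\mathcal A$ at which it was started is live. When it accepts, it is restarted on the current node. When it rejects, there is no transition.

All nodes of an accepting run of $\mathcal A$ are live, so every trace in $L(D)$ is accepted. In the other direction, an infinite run of the new automaton passes through live nodes of $\mathcal A$ at infinitely many positions. Every prefix of its trace therefore extends to a trace in $L(D)$, and the trace belongs to $L(D)$ by closedness. Apply Lemma~\ref{lem:prog}.
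\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:disj}]
Statements (i) and (ii) are equivalent by Proposition~\ref{prop:ltl}.

\smallskip
(iv)$\Rightarrow$(i). The automaton of an STL-program has $\Step\in\coNP$. For fixed $D$, all instances of $\Step$ have the same length. By (iv), there is a predicate $\Step'\in\NP$ such that, for each $D$, some $\alpha$ of polynomial length satisfies
\[
\Step'(D,\alpha,q,v,q')\quad\text{iff}\quad\Step(D,q,v,q')\qquad\text{for all }q,v,q'.
\]
Take this condition as $\Good(D,\alpha)$. It is in $\PS$, so Lemmas~\ref{lem:defer} and~\ref{lem:prog} give an equivalent safe normal program.

\smallskip
(iv)$\Rightarrow$(iii). Use the automaton constructed in Lemma~\ref{lem:ground}(i) for $G$, with all atoms visible. Its transition relation is in $\coNP$ with $G$ as part of the input. By (iv), it has a nondeterministic circuit of size polynomial in $|G|$. It can therefore be written as $\exists\bar z\,\theta(\bar q,\bar v,\bar q',\bar z)$ for a propositional formula $\theta$ of polynomial size. The required LTL formula is
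\[
\bigwedge_j\neg q_j\ \wedge\ \Box\,\theta(\bar q,\bar v,\Next\bar q,\bar z).
\]

\smallskip
(i)$\Rightarrow$(iv). Let $K$ be the $\coNP$-complete class of non-Hamiltonian graphs. By Corollary~\ref{cor:state}, some safe STL-program $\Pi$ imposes $K$. By (i), a safe normal one does too, so $K\in\NP\poly$ by the same corollary.

\smallskip
(iii)$\Rightarrow$(iv). Apply (iii) to the grounding of this program $\Pi$ with $n$ objects, obtaining an LTL formula $\varphi_n$ of polynomial size. By (K4), guessing the non-visible atoms, $K_n^\omega$ is accepted by a B\"uchi automaton with nodes of polynomially many bits, say $s$, whose transitions are in $\NP$ given $\varphi_n$. Lemma~\ref{lem:cover} applies with $m=2s$ and gives a set $Z_n$. A graph $v$ belongs to $K_n$ iff $vv$ occurs in the label of a path of length $m$ from the initial node to $Z_n$. This is an $\NP$ test with advice $(\varphi_n,Z_n)$, so $K\in\NP\poly$.
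\end{proof}

\end{document}
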